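# The Worst-Case Price of Anarchy of Voluntary Isolation in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Minca showed that voluntary isolation against an SIR epidemic on a random regular graph is socially suboptimal. We determine how large the inefficiency can be in their game with two actions, payoffs proportional to the degree, and fatality probabilities that do not depend on prevalence. Let $a$ be the fraction of contacts that belong to initially infected individuals.

In the large population limit, with a common infection rate, we maximize the price of anarchy over rates and losses. For every supercritical degree distribution we find the asymptotics of this maximum as $a\to0$, including the constant. The order is always at least $a^{-1/3}$. It equals $a^{-1/3}$ exactly when the degrees are bounded, and it equals $a^{-1/2}$ for power laws with exponent between 2 and 4. Over all degree distributions and types, the supremum is exactly $(1+a^{-1/2})/2$.

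For the finite game on a random $d$-regular multigraph, with $d\ge3$ fixed, $n$ vertices and $k$ initial infectives, the worst case has order $\min\{(n/k)^{1/3},n^{1/4}\}$.

## 1 Introduction

An individual who isolates during an epidemic also protects others, and ignores this benefit when deciding what to do. Voluntary behavior can therefore be expected to be inefficient. A government choosing between guidelines and mandates needs to know how large the inefficiency can be, and how it depends on the contact network.

Amini and Minca [2] introduced a game in which individuals on a random graph with given degrees choose their social activity before an SIR epidemic runs its course. For regular graphs they proved that a social planner isolates more people than the equilibrium does [2, Theorem 3.2]. We ask how far this comparison can be strengthened, and whether it extends to heterogeneous networks. We measure inefficiency by the price of anarchy [9], the ratio of the social cost in equilibrium to the optimal social cost.

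Our main result concerns the large population limit, with two actions, payoffs proportional to the degree, a fixed fatality probability and a common infection rate. For every degree distribution that can sustain an epidemic, we construct instances whose price of anarchy diverges as the seed fraction $a$ tends to zero. We then prove that no instance on that network is worse by more than a factor $1+o(1)$. The orders of growth are as follows.

| Degree distribution | Worst-case price of anarchy |
|---|---|
| bounded | $a^{-1/3}$ |
| power law, $\tau>4$ | $a^{-(\tau-2)/(3\tau-8)}$ |
| power law, $\tau=4$ | $(a\log(1/a))^{-1/2}$ |
| power law, $2<\tau<4$ | $a^{-1/2}$ |

The extremal instances depend on $a$: the infection rate approaches the epidemic threshold, and the loss from infection is large. Everyone has the same loss, and staying active is a strictly dominant strategy. The equilibrium costs society almost as much as isolating everyone, while the planner's cost tends to zero.

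We also find the exact supremum over all networks, for each $a$, allowing type-dependent rates. An example with two degrees shows that the comparison in [2, Theorem 3.2] can be reversed: almost everyone isolates voluntarily, and the planner isolates almost no one.

Our last result concerns the finite game on regular networks. The order $a^{-1/3}$, with $a=k/n$, remains correct down to about $k=n^{1/4}$ initial infectives. Below that, the worst-case price of anarchy stays of order $n^{1/4}$.

**Related literature.** Apart from [2], the closest work is that of Lelarge and Bolot on security investment in random networks. For identical agents on Erdős–Rényi graphs, they express the price of anarchy as a supremum involving an implicit fixed point [13, Proposition 2]. See also Lelarge [12] and the extension to power-law degrees cited there. Bounds for other epidemic and security games appear in [8, 11, 16]. We are not aware of earlier work that gives the sharp dependence on the seed and the degree distribution.

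In the inoculation game of Aspnes, Chang and Yampolskiy [3], the graph is observed, transmission is certain and there is one seed. The price of anarchy can be of order $n$ [3], and it is of order $n^{1/3}$ on the grid [14]. DiCicco, Poskanzer and Reichman [7] proved a tight bound of order $\sqrt{n\Delta}$ for maximum degree $\Delta$; the upper bound was stated earlier in [5]. Our square-root bound comes from a similar trade-off, and bounding equilibrium costs by a unilateral deviation is standard in that literature. The planner there exploits separators of a known graph, whereas ours does not see the graph.

Removing the vertices of highest degree is a classical strategy [4], and the special role of $\tau=4$ in percolation is known from [6]. Our reversal example uses the weak response of very active individuals to risk, in the spirit of Kremer [10]. Over-investment in protection also occurs in [1]. The exploration in Section 5 follows the approach of Nachmias and Peres [15]; we prove the estimates that we need.

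**Outline.** Section 2 describes the limit game and states our results for it. Section 3 treats finite regular networks. The proofs are in Sections 4 and 5.

## 2 Model and price of anarchy in large networks

### 2.1 The isolation game

We use the limit game of [2, Section 3.3], with no initially removed individuals. The individuals are the vertices of a configuration model. Each susceptible individual either isolates, and then cannot be infected, or stays *active*. An infected individual transmits along each edge to an active neighbor of type $t$ independently, with probability $p_t=1-e^{-\beta_t}\in(0,1)$.

We make two assumptions throughout.

- $(H_1)$ An individual of degree $d$ who isolates gives up a payoff proportional to $d$. We choose units in which this payoff equals $d$.
- $(H_2)$ The fatality probability does not depend on the size of the epidemic. We absorb it into the individual's loss from infection $\ell>0$.

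The linear scaling in $(H_1)$ is the one proposed in the introduction of [2].

Let $a\in(0,1)$ be the limiting fraction of half-edges that belong to initially infected individuals, and put $b=1-a$. Let $D$, $p$ and $\ell$ be the degree, transmission probability and loss of the owner of a random susceptible half-edge. If $\mu=(\mu_d)$ is the degree distribution of the susceptibles, which has finite mean, then $\mathbb P(D=d)$ is proportional to $d\mu_d$. Write
$$K=D-1,\qquad g_j(q)=1-(1-q)^j,$$
with $g_0=0$.

A *policy* $\sigma\in[0,1]$ gives the probability of staying active as a function of type, degree and loss. Let $y_\sigma\in(0,1]$ solve
$$y=a+b\,\mathbb E[\sigma\, g_K(py)].\tag{1}$$
The right side is concave in $y$, positive at $0$ and at most $1$. Hence the solution is unique, and it is largest when nobody isolates.

In the terminology of [2], $1-y_\sigma$ is the network immunity. Under the convergence conditions $(C_1)$–$(C_4)$ of that paper, the fraction of active individuals with degree $d$ and transmission probability $p$ who become infected converges in probability to $g_d(py_\sigma)$ [2, Theorem 2.1]. The social cost per susceptible half-edge is
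$$\mathcal C(\sigma)=\mathbb E\Big[1-\sigma+\sigma\,\frac{\ell}{D}\,g_D(py_\sigma)\Big].\tag{2}$$
This is the utility lost relative to a world without the disease, so minimizing $\mathcal C$ is the planner's problem of [2]. Isolating everyone costs $1$.

A policy $\sigma_e$ is an *equilibrium* if $\sigma_e=1$ whenever $\ell g_D(py_{\sigma_e})<D$, and $\sigma_e=0$ whenever $\ell g_D(py_{\sigma_e})>D$. The *price of anarchy* is the supremum of $\mathcal C(\sigma_e)/\mathcal C(\sigma)$ over equilibria $\sigma_e$ and policies $\sigma$.

### 2.2 Networks with a given degree distribution

Fix a *supercritical* distribution $\mu$, meaning that $1<\mathbb EK\le\infty$. Let $P_\mu(a)$ be the supremum of the price of anarchy over all constants $p\in(0,1)$ and all loss distributions, which may depend on the degree.

Let $Q(u)=\min\{j\ge0:\mathbb P(K>j)\le u\}$, for $0<u<1$, be the decreasing rearrangement of $K$. Define
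$$G(q)=\mathbb E\,g_K(q),\qquad M(\gamma)=\int_\gamma^1Q(u)\,du,$$
$$W(\gamma)=\max_{0\le q\le1}\{G(q)-qM(\gamma)\},\qquad \Psi(a)=\inf_{0<\gamma<1}\Big\{\gamma+\frac{a}{W(\gamma)}\Big\}.$$

**Theorem 2.1.** *Assume $(H_1)$–$(H_2)$ and let $\mu$ be supercritical. As $a\to0$,*
$$P_\mu(a)=\frac{1+o(1)}{\Psi(a)}.$$
*The lower bound is attained by instances in which all individuals have the same loss and staying active is strictly dominant.*

The two terms of $\Psi$ have a simple meaning. The planner pays $\gamma$ to isolate the individuals of highest degree who together own a fraction $\gamma$ of the susceptible half-edges. The remaining network has mean excess degree $M(\gamma)$, counting isolated individuals as zero. Roughly, $W(\gamma)$ is the largest product of the size of the uncontrolled epidemic and the margin by which this intervention makes it subcritical. At the maximizing rate, the intervention multiplies the risk by about $a/W(\gamma)$.

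**Corollary 2.2.** *Under the assumptions of Theorem 2.1, the following hold as $a\to0$.*

*(i) We have $\liminf a^{1/3}P_\mu(a)\ge 2^{1/3}/3$. The quantity $a^{1/3}P_\mu(a)$ has a finite limit if $\mu$ has bounded support, and tends to infinity otherwise.*

*(ii) For $d$-regular networks with $d\ge3$,*
$$P_\mu(a)\sim\frac13\Big(\frac{2(d-1)}{(d-2)\,a}\Big)^{1/3}.$$

*(iii) If $\mu_d\sim cd^{-\tau}$ with $c>0$ and $\tau>2$, then*
$$P_\mu(a)\sim\begin{cases}c_\mu\,a^{-(\tau-2)/(3\tau-8)},&\tau>4,\\[2pt] (a\log(1/a))^{-1/2},&\tau=4,\\[2pt] \tfrac12\sqrt{w_\tau/a},&2<\tau<4.\end{cases}$$
*Here $c_\mu>0$, and $w_\tau=\Gamma(4-\tau)^{1/(3-\tau)}$, with $w_3=e^{\Gamma'(1)}$.*

The worst case passes continuously through $\tau=3$, where the epidemic threshold vanishes. Its behavior changes at $\tau=4$, and below this value the leading constant depends on $\tau$ alone.

### 2.3 Arbitrary types and degrees

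We now allow any joint distribution of $(D,p,\ell)$.

**Theorem 2.3.** *Assume $(H_1)$–$(H_2)$. For every $a\in(0,1)$, the supremum of the price of anarchy over all such distributions is*
$$\frac12\Big(1+\frac1{\sqrt a}\Big).$$

Since $w_\tau\to1$ as $\tau\downarrow2$, power laws come arbitrarily close to this bound, in ratio, for small $a$.

The next result shows that [2, Theorem 3.2] does not extend even to two degrees.

**Proposition 2.4.** *For every $\eta>0$ there is an instance satisfying $(H_1)$–$(H_2)$, with one type and two degrees, that has the following properties. The unique equilibrium isolates at least a fraction $1-\eta$ of the susceptible individuals. Every policy whose cost is at most twice the infimum isolates at most a fraction $\eta$ of them.*

## 3 Finite regular networks

The limit game requires a positive fraction of initial infectives. To allow any number, we turn to the finite game of [2, Section 3.1].

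Fix $d\ge3$, and consider the $d$-regular configuration multigraph on $n$ vertices, where $dn$ is even. Of these, $k$ are initially infected, with $1\le k<n$. The other $N=n-k$ decide whether to isolate. Neither they nor the planner observe the pairing.

Let $r_p(m)$ be the probability that a given active susceptible becomes infected when $m$ others isolate and the transmission probability is $p$. After rescaling, individual $i$ pays $1$ if she isolates and $\ell_i\,r_p(m)$ otherwise. Let $P_{n,k}$ be the supremum, over $p$, the losses $\ell_i>0$ and the Nash equilibria, of the ratio of the total equilibrium cost to the minimal total cost.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $d$, such that for all $n$ and $k$ as above,*
$$c\,\min\{(n/k)^{1/3},\,n^{1/4}\}\le P_{n,k}\le C\,\min\{(n/k)^{1/3},\,n^{1/4}\}.$$
*The lower bound holds with equal losses and an equilibrium in strictly dominant strategies.*

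The second term reflects early extinction. In the worst instances the reproduction number is $1+\varepsilon$ with $\varepsilon$ small. When $k\varepsilon$ is also small, the uncontrolled epidemic usually dies out, and the planner has less to gain.

## 4 Proofs

### 4.1 Two lemmas

Let $y$ be the solution of (1) when nobody isolates. For a policy $\sigma$, put
$$\gamma=\mathbb E[1-\sigma],\qquad \rho=y_\sigma/y\in(0,1].$$

**Lemma 4.1.** *For every equilibrium $\sigma_e$ and every policy $\sigma$,*
$$\mathcal C(\sigma)\ge\big(\gamma+(1-\gamma)\rho\big)\,\mathcal C(\sigma_e).$$

*Proof.* Let $U=\min\{1,\ell g_D(py)/D\}$. In equilibrium everyone takes the cheaper action, and $y_{\sigma_e}\le y$. Thus $\mathcal C(\sigma_e)\le\mathbb EU\le1$.

Concavity gives $g_D(\rho py)\ge\rho g_D(py)$. So under $\sigma$, an active individual pays at least $\rho U$ per half-edge. An isolated individual pays $1\ge\rho U+1-\rho$. Hence
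$$\mathcal C(\sigma)\ge\rho\,\mathbb EU+(1-\rho)\gamma\ge(\rho+(1-\rho)\gamma)\,\mathbb EU.\qquad\square$$

We shall use the elementary inequalities
$$\frac{jq}{1+jq}\le g_j(q)\le jq,\qquad jq-g_j(q)\le\frac{j(j-1)}2q^2.\tag{3}$$
For a supercritical $\mu$, set
$$\varphi_\gamma(q)=G(q)-qM(\gamma),\qquad J(q)=\mathbb E\big[g_K(q)^2\,\mathbf 1\{K\ge2\}\big].$$

**Lemma 4.2.** *For $0<\gamma<1$ and $0\le q\le 1$, we have $0<W(\gamma)\le\gamma$ and*
$$2\varphi_\gamma(q/2)-\varphi_\gamma(q)\ge J(q)/8.\tag{4}$$
*The maximizers of $\varphi_\gamma$ tend to $0$ as $\gamma\to0$, and $\Psi(a)\to0$ as $a\to0$.*

*Proof.* Since $G(q)=\int_0^1g_{Q(u)}(q)\,du\le\gamma+qM(\gamma)$, we have $W(\gamma)\le\gamma$. As $q\downarrow0$, we have $G(q)/q\to\mathbb EK>M(\gamma)$. Thus $W(\gamma)>0$ for every $\gamma$, which also gives $\Psi(a)\to0$.

Let $j\ge2$ and $v=(1-q)^j$. The power mean inequality gives
$$(1-q/2)^j=\Big(\frac{1+v^{1/j}}2\Big)^j\le\Big(\frac{1+\sqrt v}2\Big)^2.$$
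Therefore
$$2g_j(q/2)-g_j(q)\ge\frac{(1-\sqrt v)^2}2\ge\frac{(1-v)^2}8=\frac{g_j(q)^2}8.$$
The left side vanishes for $j\le1$. Taking expectations proves (4).

At a maximizer $q$, the left side of (4) is at most $W(\gamma)\le\gamma$. Also $J(q)\ge q^2\,\mathbb P(K\ge2)$, and $\mathbb P(K\ge2)>0$. Hence $q=O(\sqrt\gamma)$. $\square$

### 4.2 Proof of Theorem 2.1

**Lower bound.** Choose $\gamma=\gamma(a)$ with $\gamma+a/W(\gamma)\sim\Psi(a)$, and let $q>0$ maximize $\varphi_\gamma$. By Lemma 4.2, both $\gamma$ and $q$ tend to $0$. Set
$$y=a+bG(q),\qquad p=q/y,\qquad \ell=b/q.$$
Since $bG(q)/q\to\mathbb EK>1$, we have $p\in(0,1)$ for small $a$. By construction, $y$ solves (1) when nobody isolates.

Under any policy, an active individual pays at most $\ell py=b<1$ per half-edge. Staying active is therefore strictly dominant. By dominated convergence,
$$\mathcal C(\sigma_e)=b\,\mathbb E\frac{g_D(q)}{Dq}\longrightarrow1.$$

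Let $\sigma$ isolate the highest degrees, randomizing at one degree so that $\mathbb E[1-\sigma]=\gamma$. Then $\mathbb E[\sigma K]=M(\gamma)$. From (1) and (3),
$$y_\sigma\big(1-bpM(\gamma)\big)\le a,\qquad\text{while}\qquad y\big(1-bpM(\gamma)\big)=a+bW(\gamma)\ge W(\gamma).$$
Thus $y_\sigma/y\le a/W(\gamma)$, and
$$\mathcal C(\sigma)\le\gamma+\ell py_\sigma\le\gamma+\frac a{W(\gamma)}\sim\Psi(a).$$

**Upper bound.** Fix $\theta\in(0,1)$. Consider any $p$, any losses and any policy $\sigma$. By Lemma 4.1, it suffices to prove that, uniformly in these choices,
$$\gamma+(1-\gamma)\rho\ge\frac{1-o(1)}{1+\theta}\,\Psi(a).\tag{5}$$
We may assume that the left side is at most $\Psi(a)$. Then $\gamma,\rho\le\Psi(a)=o(1)$. Also $\gamma>0$, since otherwise $\rho=1$.

Put $q=py$. The two fixed point equations are
$$y=a+bG(q),\qquad \rho y=a+b\,\mathbb E[\sigma g_K(\rho q)].$$
Because $g_j$ increases with $j$, the last expectation is smallest, for given $\gamma$, when the highest degrees are isolated. Eliminating $y$ and using $b\le1$, we obtain
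$$0<\frac{a(1-\rho)}\rho\le A:=G(q)-\frac1\rho\int_\gamma^1g_{Q(u)}(\rho q)\,du.\tag{6}$$

We want to replace $g_{Q(u)}(\rho q)$ by its linearization. For this we first bound the degrees that remain after a slightly larger removal. Put $\gamma'=(1+\theta)\gamma$. By concavity,
$$G(q)\le\gamma'+\frac1\rho\int_{\gamma'}^1g_{Q(u)}(\rho q)\,du.$$
Inserting this in (6) gives
$$0<A\le\gamma'-\frac{\theta\gamma}{\rho}\,g_{Q(\gamma')}(\rho q).$$
Hence $g_{Q(\gamma')}(\rho q)\le2\rho/\theta$, which is at most $1/2$ for small $a$. The first inequality in (3) then yields
$$q\,Q(\gamma')\le B:=4/\theta.$$

By (3) again, $qQ(u)\le(1+B)\,g_{Q(u)}(q)$ for all $u\ge\gamma'$. Consequently,
$$\begin{aligned}A&\le\varphi_{\gamma'}(q)+\int_{\gamma'}^1\Big(qQ(u)-\frac{g_{Q(u)}(\rho q)}\rho\Big)du\\ &\le\varphi_{\gamma'}(q)+\frac{\rho q^2}2\int_{\gamma'}^1Q(u)(Q(u)-1)\,du\\ &\le\varphi_{\gamma'}(q)+\frac\rho2(1+B)^2J(q).\end{aligned}$$
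Let $\eta=4\rho(1+B)^2$, which is $o(1)$. Inequality (4) gives
$$A\le(1-\eta)\,\varphi_{\gamma'}(q)+2\eta\,\varphi_{\gamma'}(q/2)\le(1+\eta)\,W(\gamma').$$
Together with (6), this shows that $\rho\ge(1-o(1))\,a/W(\gamma')$. Since $\gamma=\gamma'/(1+\theta)$ and $\gamma'+a/W(\gamma')\ge\Psi(a)$, inequality (5) follows. Letting $\theta\to0$ completes the proof. $\square$

### 4.3 Proof of Corollary 2.2

Since $\Psi(a)\to0$, only small $\gamma$ matter in its definition. Minimizing explicitly, for constants $w,\theta>0$,
$$W(\gamma)\sim w\gamma^\theta\quad\Longrightarrow\quad\Psi(a)\sim\Big(1+\frac1\theta\Big)\Big(\frac{\theta a}w\Big)^{1/(1+\theta)}.\tag{7}$$

**A general lower bound.** For small $\gamma$, let $t=Q(\gamma)\ge1$ and $\widetilde K=\min(K,t)$. Then $\mathbb E\widetilde K=\gamma t+M(\gamma)$ and $\mathbb E\widetilde K^2\ge\gamma t^2$. By (3),
$$\varphi_\gamma(q)\ge q\gamma t-\tfrac12q^2\,\mathbb E\widetilde K^2.$$
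Taking $q=\gamma t/\mathbb E\widetilde K^2\le1$ gives
$$W(\gamma)\ge\frac{\gamma^2}{2\,\mathbb E[\min(1,K/t)^2]}\ge\frac{\gamma^2}2.$$
By the computation in (7), this proves the lower bound in (i). If $K$ is unbounded, then $t\to\infty$ and the expectation tends to $0$. Thus $W(\gamma)/\gamma^2\to\infty$, and $a^{1/3}P_\mu(a)\to\infty$.

**The case $\mathbb EK^2<\infty$.** Whenever $\mathbb EK<\infty$, we can write
$$\varphi_\gamma(q)=qH-R(q),\qquad H=\int_0^\gamma Q(u)\,du,\qquad R(q)=q\,\mathbb EK-G(q).$$
If $v=\mathbb E[K(K-1)]$ is finite, then (3) and dominated convergence give $R(q)\sim vq^2/2$. The maximizers tend to $0$, so
$$W(\gamma)\sim H^2/(2v).\tag{8}$$
If $K$ is bounded, then $H=\gamma\max K$ for small $\gamma$, and (7) completes the proof of (i). For $K=d-1$ we obtain $W(\gamma)\sim\frac{d-1}{2(d-2)}\gamma^2$, which gives (ii).

For (iii), put $s=\tau-2$. There is $c_1>0$ such that $\mathbb P(K>j)\sim c_1j^{-s}$. Hence $Q(u)\sim(c_1/u)^{1/s}$ as $u\to0$, and $Q(u)=O(u^{-1/s})$ on $(0,1)$. If $s>2$, then (8) gives $W(\gamma)\sim w\gamma^{2-2/s}$ for some $w>0$. The exponent in (7) is then $s/(3s-2)=(\tau-2)/(3\tau-8)$.

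**The case $s=2$.** Here $H\sim2\sqrt{c_1\gamma}$. Splitting the following sum at $j=1/q$ gives
$$R(q)=q\sum_{j\ge0}\mathbb P(K>j)\,g_j(q)\sim c_1q^2\log(1/q).$$
A maximizer has $\varphi_\gamma(q)>0$, so $q\le H$ for small $\gamma$. Therefore
$$W(\gamma)\le\max_{q\ge0}\big\{qH-(1-o(1))\,c_1q^2\log(1/H)\big\}.$$
The choice $q=H/(2c_1\log(1/H))$ gives a matching lower bound, and so
$$W(\gamma)\sim\frac{H^2}{4c_1\log(1/H)}\sim\frac{2\gamma}{\log(1/\gamma)}.$$
Taking $\gamma=\frac12\sqrt{a\log(1/a)}$ shows that $\Psi(a)\le(1+o(1))\sqrt{a\log(1/a)}$. Every near-minimizer therefore satisfies $\log(1/\gamma)\ge(\frac12-o(1))\log(1/a)$. The inequality of arithmetic and geometric means now gives the matching lower bound on $\Psi$.

**The case $0<s<2$.** Put $t=(c_1/\gamma)^{1/s}$. For fixed $x>0$,
$$\frac{\varphi_\gamma(x/t)}\gamma=\int_0^1g_{Q(\gamma u)}(x/t)\,du-\int_1^{1/\gamma}\Big(\frac{xQ(\gamma u)}t-g_{Q(\gamma u)}(x/t)\Big)du.$$
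We have $Q(\gamma u)/t\to u^{-1/s}$. By (3), the second integrand is $O(x^2u^{-2/s})$, which is integrable on $(1,\infty)$. Dominated convergence and the substitution $z=xu^{-1/s}$ give the limit
$$\Phi(x)=sx^s\int_0^\infty\big(1-e^{-z}-z\mathbf 1\{z\le x\}\big)z^{-s-1}\,dz=\frac{\Gamma(2-s)\,x^s-sx}{1-s}.$$
At $s=1$ the last expression is read as its limit, $x(1+\Gamma'(1)-\log x)$.

The function $\Phi$ is strictly concave, and differentiation shows that its maximum is $\Phi(w_\tau)=w_\tau$. The functions converging to $\Phi$ are concave, so their maxima converge as well. Thus $W(\gamma)\sim w_\tau\gamma$, and (7) completes the proof. $\square$

### 4.4 Proof of Theorem 2.3

For any policy, concavity and $g_K\le1$ give
$$\rho y=a+b\,\mathbb E[\sigma g_K(\rho py)]\ge a+\rho b\big(\mathbb E\,g_K(py)-\gamma\big)=a+\rho(y-a-b\gamma).$$
Thus $\rho\ge a/u$, where $u=a+b\gamma$. It follows that
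$$\gamma+(1-\gamma)\rho\ge\frac{u+a/u-2a}{b}\ge\frac{2\sqrt a}{1+\sqrt a}.$$
Lemma 4.1 gives the upper bound.

For the lower bound, fix $p$ and let $h=\sqrt a/(1+\sqrt a)$. Let $D=\Delta$ with probability $h$, and $D=1$ otherwise. Since $y\ge a$, equation (1) gives $y\to a+bh=\sqrt a$ as $\Delta\to\infty$.

Give individuals of degree $d$ the loss $(1-1/\Delta)\,d/g_d(py)$. Staying active is strictly dominant, and the equilibrium cost is $1-1/\Delta$. Isolating exactly the individuals of degree $\Delta$ gives $y_\sigma=a$. Its cost is at most
$$h+(1-h)\frac ay\longrightarrow\frac{2\sqrt a}{1+\sqrt a}.\qquad\square$$

### 4.5 Proof of Proposition 2.4

Let $0<h<1/2$, $a=h^2$ and $p=1/4$. Take any loss distribution on $[25/h,26/h]$. Let $D=\Delta$ with probability $h$, and $D=3$ otherwise, where $\Delta>26/h$ is large.

Individuals of degree $\Delta$ stay active in every equilibrium, since their payoff exceeds their loss. For large $\Delta$ this gives
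$$y_{\sigma_e}\ge bh\,g_{\Delta-1}(a/4)\ge h/2.$$
An active individual of degree 3 then has expected loss at least $\ell y_{\sigma_e}/4\ge25/8>3$. So the unique equilibrium isolates exactly the individuals of degree 3. They form at least a fraction $1-h$ of the susceptibles.

If exactly the individuals of degree $\Delta$ are isolated, then $y_\sigma\le a+y_\sigma/2$, so $y_\sigma\le2h^2$. The cost is at most $h+(26/h)\,y_\sigma/4\le14h$. A policy whose cost is at most twice the infimum therefore has $\mathbb E[1-\sigma]\le28h$. The fraction of individuals that it isolates is
$$\frac{\mathbb E[(1-\sigma)/D]}{\mathbb E[1/D]}\le\frac{28h}{1-h}.$$
It remains to choose $h$ small. $\square$

### 4.6 Proof of Theorem 3.1

From now on, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Put
$$\delta=\max\{(k/n)^{1/3},\,n^{-1/4}\},\qquad p=\frac{1+\varepsilon}{d-1}.$$
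Then $k/n\le\delta^3$ and $1/n\le\delta^4$, with equality in at least one of the two. Hence
$$\frac{k/(n\delta)}{\delta\min(1,k\delta)}=\max\Big\{\frac k{n\delta^2},\frac1{n\delta^3}\Big\}=\delta.\tag{9}$$

The risk $r_p(m)$ is nondecreasing in $p$ and nonincreasing in $m$. A given half-edge leads directly to an initial infective with probability at least $k/n$, and infection requires transmission along one of at most $d$ edges. Thus
$$pk/n\le r_p(m)\le dp.\tag{10}$$
We need the following finer estimates, which are proved in Section 5.

**Theorem 4.3.** *There is $\delta_0=\delta_0(d)>0$ such that the following hold when $\delta\le\delta_0$.*

*(i) If $m\le n/4$ and $(1+\varepsilon)(1-m/n)\le1-\eta$ with $\eta>0$, then $r_p(m)\le Cpk/(n\eta)$.*

*(ii) If $m\le\delta n/(8d)$ and $\varepsilon\le-\delta$, then $r_p(m)\ge cpk/(n|\varepsilon|)$.*

*(iii) If $m\le\delta n/(8d)$ and $\varepsilon\ge\delta$, then $c\,\varepsilon\min(1,k\varepsilon)\le r_p(m)\le C\varepsilon\min(1,k\varepsilon)$.*

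**Upper bound.** In equilibrium, individual $i$ pays at most $U_i=\min\{1,\ell_ir_p(0)\}$. Consider any profile with $m$ isolated individuals. If $m=N$, its cost is at least $\sum_iU_i$. Otherwise, put $\rho=r_p(m)/r_p(0)$. As in Lemma 4.1, its cost is at least
$$\rho\sum_iU_i+(1-\rho)m\ge\max\{\rho,m/n\}\sum_iU_i.$$
It suffices to show that this maximum is at least $c\delta$.

If $\delta>\delta_0$, then (10) gives $\rho\ge k/(dn)\ge\delta_0^4/d$. If $m>\delta n/(8d)$, the claim is immediate. We may therefore apply Theorem 4.3.

For $|\varepsilon|\ge\delta$, that theorem gives $\rho\ge c$. For $|\varepsilon|<\delta$, monotonicity in $p$ lets us compare with $\varepsilon=-\delta$ and $\varepsilon=\delta$. This gives
$$r_p(m)\ge\frac{ck}{n\delta},\qquad r_p(0)\le C\delta\min(1,k\delta).$$
By (9), $\rho\ge c\delta$.

**Lower bound.** Give every individual the loss $1/(2r_p(0))$. Staying active is strictly dominant, and the equilibrium cost is $N/2$. If $\delta>\delta_0$, it is enough that the price of anarchy is at least 1.

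Otherwise, take $\varepsilon=\delta$ and let the planner isolate $m=\lceil2\delta n\rceil$ individuals. For small $\delta_0$, we have $m\le n/4$ and $N\ge n/2$. Since $(1+\delta)(1-m/n)\le1-\delta$, parts (i) and (iii) of Theorem 4.3 and identity (9) give $r_p(m)/r_p(0)\le C\delta$. The planner's cost is therefore at most $m+CN\delta\le CN\delta$. $\square$

## 5 Infection risk on random regular graphs

In this section we prove Theorem 4.3. We take $\delta_0$ sufficiently small. In particular, $n\ge\delta^{-4}$ is large.

### 5.1 Percolation and exploration

Delete the isolated vertices, and declare each edge open independently with probability $p$. The infected set has the same law as the union of the open clusters of the initial infectives. Fix an active susceptible $v$, and let $Z$ be the number of other vertices in its cluster.

By symmetry, given $Z$, these vertices form a uniform subset of the $n-m-1$ other undeleted vertices. The probability that this subset contains an initial infective lies between $1-e^{-kZ/n}$ and $\min\{1,kZ/(n-m-1)\}$. For $m\le n/4$, it follows that
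$$\frac k{2n}\,\mathbb E\min(Z,n/k)\le r_p(m)\le\frac{2k}n\,\mathbb E\min(Z,n/k).\tag{11}$$

We reveal the cluster together with the pairing. Call a half-edge *live* if it is unpaired and its vertex is known to be in the cluster. At each step, pair a live half-edge with a uniformly chosen other unpaired half-edge, and reveal whether the edge is open. If it is open and leads to a non-isolated vertex outside the current cluster, add that vertex.

Let $A_t$ be the number of live half-edges after $t$ steps, so $A_0=d$. Let $T$ be the first time that $A_t=0$. Then
$$Z\le T\le d(Z+1).$$
Call a vertex other than $v$ *fresh* if none of its half-edges has been paired. After $t$ steps, at most $t+1$ vertices are not fresh.

Fix an integer $L\le n/4$. In each of the first $L$ steps, conditionally on the past, the following hold.

- The edge is open and leads to a fresh non-isolated vertex with probability at least $p-(m+L)/n$. In this case $A_t$ increases by $d-2$.
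- The partner is live with probability at most $2L/n$. In this case $A_t$ decreases by 2.
- In all other cases, the increment is at least $-1$.

Provided that $p\ge(m+2L)/n$, the increments therefore dominate independent copies of a variable $\xi$ with
$$\mathbb P(\xi=d-2)=p-\frac{m+2L}n,\qquad\mathbb P(\xi=-2)=\frac{2L}n,$$
and $\xi=-1$ otherwise. We have $|\xi|\le d$ and
$$\varepsilon-\frac{2d(m+L)}n\le\mathbb E\xi\le\varepsilon.\tag{12}$$
Let $S_t=d+\xi_1+\dots+\xi_t$, and let $\zeta$ be the minimum of $L$ and the first time that $S_t\le0$. Under the coupling, $T\ge\zeta$, and so
$$Z\ge\zeta/d-1.\tag{13}$$

### 5.2 The subcritical estimates

**Proof of (i).** By symmetry, we may choose the isolated set uniformly among the vertices other than $v$, independently of the graph. There are at most $d(d-1)^{j-1}$ self-avoiding paths of length $j$ from $v$. Each is open and avoids the isolated set with probability at most $p^j(1-m/n)^j$. Summing over $j\ge1$ gives $\mathbb EZ\le dp/\eta$. Now apply (11).

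**Proof of (ii).** Put $\eta=|\varepsilon|$. If $\eta\ge1/(6d)$, the claim follows from (10).

Otherwise, take $L=\lceil\eta^{-2}\rceil\le2\delta^{-2}$. Then $L/n\le2\delta^2$ and $L\le n/k$. The coupling applies, and (12) gives $-2\eta\le\mathbb E\xi\le0$. Optional stopping yields
$$\mathbb ES_\zeta\ge d-2\eta\,\mathbb E\zeta,\qquad\mathbb ES_\zeta^2\le d^2+d^2\,\mathbb E\zeta\le2d^2\,\mathbb E\zeta.$$
The bound on the second moment uses $S_t\,\mathbb E\xi\le0$ for $t<\zeta$.

We have $S_\zeta\le0$ unless $\zeta=L$, and $\mathbb P(\zeta=L)\le\eta^2\,\mathbb E\zeta$ by Markov's inequality. The Cauchy–Schwarz inequality therefore gives
$$\mathbb ES_\zeta\le\sqrt2\,d\eta\,\mathbb E\zeta.$$
Comparing the two bounds on $\mathbb ES_\zeta$ shows that $\mathbb E\zeta\ge1/(3\eta)$. By (13),
$$\mathbb E\min(Z,n/k)\ge\frac1{3d\eta}-1\ge\frac1{6d\eta}.$$
The claim follows from (11).

### 5.3 The supercritical estimates

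Throughout this subsection, $\delta\le\varepsilon<d-2$, and hence $\varepsilon n\ge\delta^{-3}$.

**Lower bound in (iii).** Take $L=\lfloor\varepsilon n/(8d)\rfloor$. The coupling applies, and (12) gives $\mathbb E\xi\ge\varepsilon/2$. For $\theta=\varepsilon/(2d^2)$,
$$\mathbb Ee^{-\theta\xi}\le1-\theta\varepsilon/2+\theta^2d^2=1.$$
So $e^{-\theta S_t}$ is a supermartingale, and the walk stays positive forever with probability at least $1-e^{-\theta d}\ge c\varepsilon$. On this event, (13) gives $Z\ge L/d-1\ge c\varepsilon n$. Now apply (11).

**Upper bound in (iii).** By monotonicity we may take $m=0$. Since $r_p(0)\le1$, we may also assume that $\varepsilon\le1/(500d^2)$. Choose an even integer $j$ with
$$16d^2\varepsilon n\le j\le17d^2\varepsilon n\le n/25.$$
We first show that
$$\mathbb P(Z>j)\le\mathbb P(T>j)\le1/n.\tag{14}$$

Let $V_t$ be the number of the first $t$ steps whose partner lies at a fresh vertex. Given the past, step $t+1$ fails to reach a fresh vertex with probability
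$$f_t=\frac{d(V_t+1)-2t-1}{dn-2t-1}.$$
An open edge creates $d-1$ new live half-edges at a fresh vertex, and at most $d-2$ at any other vertex. Thus the conditional mean of $A_{t+1}-A_t$ is at most $\varepsilon-pf_t$.

For $t<j$, we have $f_t\le2j/n\le1/12$. By Hoeffding's inequality, outside an event of probability at most $je^{-j/144}$, we have $V_t\ge5t/6$ for all $t\in[j/2,j)$ with $t\le T$. Since $d\ge3$, for these $t$ we get
$$f_t\ge\frac{t}{2dn}\ge\frac j{4dn}.$$

Suppose that this holds and that $T>j$. Using $p\ge1/d$, the conditional means of the first $j$ increments sum to at most
$$\varepsilon j-\frac{j^2}{8d^2n}\le-\varepsilon j.$$
As $A_j>0$, the martingale part of $A_{j\wedge T}-A_0$ must then exceed $\varepsilon j-d\ge\varepsilon j/2$. Its increments are bounded by $2d$. Azuma's inequality bounds the probability of this event by
$$\exp\Big(-\frac{\varepsilon^2j}{32d^2}\Big)\le\exp(-\varepsilon^3n/2)\le\exp(-n^{1/4}/2).$$
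Since $j\ge n^{3/4}$, this proves (14) for large $n$.

Next we compare with a tree. Treating every partner in the exploration as fresh can only increase the cluster. So $Z$ is stochastically dominated by the number $Z'$ of non-root vertices in the open cluster of the root of the $d$-regular tree.

Let $L=\min(n/k,j)$, so that $L\ge\delta^{-3}\ge\varepsilon^{-2}$. Mark each non-root vertex of the tree independently with probability $h=1/L$. Let $z$ be the probability that a given non-root vertex is marked or has an open path to a marked descendant. Since $g_{d-1}(q)\le(d-1)q-q^2$,
$$z=h+(1-h)\,g_{d-1}(pz)\le h+(1+\varepsilon)z-p^2z^2.$$
Thus $z\le C(\varepsilon+\sqrt h)\le C\varepsilon$. By (3),
$$\mathbb E\min(Z,L)\le2L\,\mathbb E\big[1-(1-h)^{Z'}\big]=2L\,g_d(pz)\le C\varepsilon L.$$
Combining this with (14), and using $\varepsilon L\ge1$, we obtain
$$\mathbb E\min(Z,n/k)\le C\varepsilon L+n\,\mathbb P(Z>j)\le C\varepsilon\min(n/k,\varepsilon n).$$
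The upper bound follows from (11). This completes the proof of Theorem 4.3. $\square$

## 6 Conclusion

We have determined the worst-case inefficiency of voluntary isolation in the game of Amini and Minca under $(H_1)$–$(H_2)$. In the large population limit, on every supercritical network it grows at least as fast as $a^{-1/3}$, and it never exceeds $(1+a^{-1/2})/2$. The tail of the degree distribution determines where a network lies between these two orders. On finite regular networks, early extinction caps the worst case at order $n^{1/4}$.

Our lower bounds use a special case of the model of [2], so they also limit any efficiency guarantee for the general model. Our upper bounds do not cover intermediate levels of distancing, or fatality probabilities that rise with prevalence. These cases, and the finite game on power-law networks, remain open.
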